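# Limits of near-optimality in frequency-weighted interpolatory model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NOWI algorithm of Breiten, Beattie and Gugercin is expected to approach weighted-$\mathcal H_2$ optimality as the reduction order $r$ grows. We compare its real stable fixed points with the optimal reduced model. For every rational weight of full row rank $m\ge2$ with nonconstant spectral density, and every $r$, there are systems on which all such fixed points, if any exist, miss the optimum by an arbitrarily large factor. For scalar biproper weights we find the exact worst-case factor in the limit of small perturbations of a system of order $r$. As $r\to\infty$ with poles in a compact subset of the open left half-plane, this factor tends to an explicit constant, which is $1$ only if the weight has no imaginary zeros. If a scalar weight is strictly proper or has a multiple zero at the origin, one system of order $n$ makes the factor as large as desired at all orders $r<n$. Finally, for high-pass weights $s^k/d(s)$ of order $k$, the class of interpolants containing the scalar fixed points needs exactly $k$ extra states, in the worst case, to match the optimum.

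**Keywords:** frequency weighting, rational interpolation, $\mathcal H_2$ model reduction, lower bounds.

## 1. Introduction

Let
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)$$
be a real stable system with $n$ states, $m$ inputs and transfer function $G(s)=C(sI-A)^{-1}B$. A *weight* is a real, stable, proper rational matrix $W$ of order $n_w$ with $m$ rows. We assume throughout that it has full row rank as a rational matrix. Its spectral density is $\Phi(s)=W(s)W(-s)^T$. Weighted model reduction aims at the error
$$\operatorname{opt}_r(G)=\inf\|G-G_r\|_W,\qquad \|F\|_W^2=\frac1{2\pi}\int_{-\infty}^{\infty}\|F(i\omega)W(i\omega)\|_F^2\,d\omega,$$
where $G_r$ ranges over the real, stable, proper systems of order at most $r$.

Halevi [6] gave first-order conditions for this problem in terms of matrix equations. Leblond, Saff and Wielonsky [8] studied its critical points in the scalar case, and Anić et al. [1] found scalar interpolation conditions. Breiten, Beattie and Gugercin [2] extended these conditions to several inputs and outputs and proved them equivalent to Halevi's. They also proposed the Nearly Optimal Weighted Interpolation algorithm (NOWI), a weighted counterpart of IRKA [5].

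A fixed point of NOWI satisfies the optimality conditions up to an explicit residual. It is argued in [2], with numerical support, that the fixed points therefore approach optimality as $r$ grows. Zulfiqar et al. gave noniterative methods that meet a subset of the conditions exactly [13], and a related projection iteration whose residuals are again argued to decay [14]. However, the optimal error also decays with $r$, so small residuals do not settle whether the error is close to optimal. We know of no earlier bound on the ratio of the two errors.

Let $\operatorname{nowi}_r(G)$ be the infimum of the error over all real stable fixed points of order $r$, each with its best feedthrough term. It is infinite if there is no such fixed point. A lower bound on it holds for every initialization from which the iteration converges to a real stable model. We obtain three groups of results.

First, if $m\ge2$ and $\Phi$ is not constant, then $\operatorname{nowi}_r/\operatorname{opt}_r$ is unbounded for every $r$ (Theorem 3). This includes weights arbitrarily close to the identity.

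Second, for scalar systems and biproper weights, we determine the worst limiting value of the ratio under small perturbations of a system of order $r$. It is given by an eigenvalue problem of size at most $n_w$ (Theorem 7). If $r\to\infty$ with poles in a compact subset of the open left half-plane, its square tends to
$$\Lambda_k=\max_{p\neq0,\ \deg p<k}\frac{\int_0^2p(t)^2\,dt}{\int_0^1p(t)^2\,dt},\qquad \Lambda_0=1, \tag{1}$$
where $k$ is the largest multiplicity of an imaginary zero of $W$ (Theorem 9). In this regime, the expectation of [2] holds exactly when $k=0$.

Third, we give global lower bounds for scalar weights with a stop band. They apply to every model that, apart from its feedthrough, interpolates $G$ at the mirror images of its poles. For a $k$-fold zero at the origin, $k-2$ extra states do not give any constant factor, while $n_w$ extra states always give the factor $1$ (Theorem 10). For strictly proper weights, and for a multiple zero at the origin, a single system is bad at all orders (Theorem 12).

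None of this contradicts a theorem of [2]. The results show how far its residual formulas can be turned into error guarantees.

Section 2 describes the fixed points. Sections 3, 4 and 5 prove the three groups of results. Section 6 gives examples, and Section 7 concludes.

## 2. Fixed points of weighted interpolation

Write $F^\sim(s)=F(-s)^T$. The unweighted $L^2$ norm and inner product on the imaginary axis are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $P_+$, $P_-$ are the projections onto stable and antistable parts. Put
$$[F,H]=\frac1{2\pi}\int_{-\infty}^\infty F(i\omega)\Phi(i\omega)H(i\omega)^*\,d\omega,\qquad \langle F,H\rangle_W=\operatorname{tr}[F,H].$$

Let $R=(sI-A)^{-1}$ and $X=RB$. For a stable triple $(A_r,B_r,C_r)$, let $X_r=(sI-A_r)^{-1}B_r$, and let $Y$ solve
$$A^TY+YA_r+C^TC_r=0.$$
One NOWI step chooses bases $V$ of $\operatorname{Ran}[X,X_r]$ and $U$ of $\operatorname{Ran}Y$ with $U^TV=I_r$, and returns $(U^TAV,U^TB,CV)$.

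To compare this with [2, Section 4], suppose the model has simple poles $\lambda_l$ and residues $c_lb_l^T$. The two subspaces are then spanned by
$$\mathfrak F[X](-\lambda_l)b_l\qquad\text{and}\qquad(-\lambda_lI-A^T)^{-1}C^Tc_l,$$
where $\mathfrak F[X]=P_+(X\Phi)$. These are the subspaces used there. We take them of dimension exactly $r$, since the iteration draws its $r$ new shifts from the reduced poles.

A *fixed point* is a real stable triple that this step reproduces for suitable real bases. The step depends on $G$ only through its transfer function. It does not involve the feedthrough $D_r$, so we allow any $D_r$ to be attached afterwards.

Part (a) of the next lemma is the all-pass error factorization from unweighted pseudo-optimal reduction [12]. It applies here because the left subspace does not depend on $W$.

**Lemma 1.** *Suppose $(A_r,B_r,C_r)=(U^TAV,U^TB,CV)$ is stable, $U^TV=I_r$, and $\operatorname{Ran}U=\operatorname{Ran}Y$. Put $C_\perp=C(I-VU^T)$.*

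*(a) There is a stable square $\Theta$ with $\Theta^\sim\Theta=I$ such that $G-C_rX_r=\Theta C_\perp X$. For one output, $\Theta=\det(sI+A_r)/\det(sI-A_r)$.*

*(b) At a fixed point, $[C_\perp X,X_r]=0$.*

**Proof.** Write $Y=UQ^T$ with $Q$ invertible. Multiplying $Y^TA+A_r^TY^T+C_r^TC=0$ by $V$ gives $QA_r+A_r^TQ+C_r^TC_r=0$. Thus $Q$ is the observability Gramian.

Put $L=Q^{-1}C_r^T$. The Lyapunov equation shows that $\Theta=I-C_r(sI-A_r)^{-1}L$ satisfies $\Theta^\sim\Theta=I$, and that $A_r+LC_r=-Q^{-1}A_r^TQ$. This gives the scalar formula for $\Theta$, and also $U^TA=A_rU^T-LC_\perp$. Hence
$$B_r=U^T(sI-A)X=(sI-A_r)U^TX+LC_\perp X.$$
Multiplication by $C_r(sI-A_r)^{-1}$ proves (a). Part (b) follows from $C_\perp V=0$. $\square$

The following quantity lets us discard the feedthrough in lower bounds. For a strictly proper rational row $h$ without poles on $i[1,2]$, define
$$\operatorname{osc}(h)^2=\min_{c\in\mathbb R}\frac1{2\pi}\int_1^2\lambda_{\min}(\Phi(i\omega))\,\bigl(|h(i\omega)|-c\bigr)^2\,d\omega .$$

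**Lemma 2.** *The functional $\operatorname{osc}$ is absolutely homogeneous, continuous under uniform convergence on $i[1,2]$, and positive for $h\ne0$. If $\|E(i\omega)\|_F=|h(i\omega)|$ for all $\omega$, then $\|E-D\|_W\ge\operatorname{osc}(h)$ for every constant $D$.*

**Proof.** Homogeneity and continuity are clear. Since $\lambda_{\min}(\Phi)>0$ almost everywhere, $\operatorname{osc}(h)=0$ makes the rational function $|h(i\omega)|^2$ constant. It vanishes at infinity, so $h=0$. The last claim follows from $\|E-D\|_F\ge\bigl||h|-\|D\|_F\bigr|$. $\square$

## 3. Systems with several inputs

If $\Phi$ is constant, NOWI is IRKA applied to $G\Phi^{1/2}$. An optimal model of order exactly $r$ is then a fixed point, by Wilson's conditions [11]. With several inputs, no other weight admits any approximation factor.

**Theorem 3.** *Let $W$ have full row rank $m\ge2$, let $\Phi$ be nonconstant, and let $r\ge1$. There are $\delta>0$ and minimal stable systems $G_\eta$, $\eta>0$, of order $r+1$ with at most three outputs, such that*
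$$\operatorname{opt}_r(G_\eta)\le\eta,\qquad \operatorname{nowi}_r(G_\eta)\ge\delta .$$
*For $r=1$ there is no real stable fixed point at all.*

The construction uses a damped planar rotation. An accurate fixed point would have to approximate it with one state, and the weight keeps turning the direction of that state.

Let $\sigma>0$ and $0<\vartheta<\pi/2$, and put
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad A_2=-\sigma e^{\vartheta J},\quad \mu=\sigma e^{i\vartheta},\quad t=\tan\frac\vartheta2,\quad \psi(s)=t\,\frac{s-\sigma}{s+\sigma}.$$
Let $A_1$ be diagonal of size $r-1$ with distinct negative entries. Let $B_1$ have no zero row, and let $B_2\ne0$. Put $R_l=(sI-A_l)^{-1}$ and $X_l=R_lB_l$. For $r=1$ the first block is absent.

Form $\hat X$ by subtracting from each row of $X_2$ its $W$-orthogonal projection onto the span of the rows of $X_1$. Define a quadratic form on $\mathbb R^2$ by
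$$\Omega(v)=\bigl\langle (Jv)^T\hat X-\psi\,v^T\hat X,\ v^T\hat X\bigr\rangle_W .$$

**Lemma 4.** *Under the hypotheses of Theorem 3, these data can be chosen so that $\Omega$ is definite.*

**Proof.** *Case 1: $W(\infty)=0$.* Fix $A_1$, $B_1$ and $\vartheta$. Constant rows have finite norm and are linearly independent of the rows of $X_1$. Since $m\geq2$, we can choose $B_2$ so that the components of its rows orthogonal to $X_1$ are orthonormal. As $\sigma\to\infty$, we have $\sigma X_2\to e^{-\vartheta J}B_2$ and $\psi\to-t$, pointwise and boundedly on the axis. Dominated convergence gives $\sigma^2\Omega(v)\to t|v|^2$.

*Case 2: $W(\infty)\ne0$.* Choose a real $b$ with $b^TW(\infty)\ne0$, and give $X_1$ the rows $\sqrt\tau\,b^T/(s+l\tau)$, $1\le l<r$. As $\tau\to\infty$, these rows tend weakly to zero. Their Gram matrix tends to the nonsingular matrix $|b^TW(\infty)|^2[1/(j+l)]$. Hence $\hat X\to X_2$. It suffices to treat the form $\Omega_0$ obtained by replacing $\hat X$ with $X_2$.

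Write $\Phi=Z+Z^\sim$ with $Z$ real, stable and proper. By the residue theorem,
$$M:=Z(\mu)+Z(\sigma)^T=\frac1{2\pi}\int_{-\infty}^\infty\Phi(i\omega)\Bigl(\frac1{\sigma+i\omega}+\frac1{\mu-i\omega}\Bigr)d\omega. \tag{2}$$
Put $\beta=[1,\ i]B_2$ and $g=(v_1-iv_2)\beta$. For real $s$,
$$v^TX_2=\operatorname{Re}\frac{g}{s+\mu},\qquad (Jv)^TX_2=\operatorname{Re}\frac{-ig}{s+\mu},\qquad \frac{i+\psi}{s+\mu}=\frac{i+t}{s+\sigma}.$$
Consequently
$$\Omega_0(v)=-\operatorname{Re}\frac{\operatorname{Re}\bigl((i+t)g\bigr)Mg^T}{\sigma+\mu}
=\frac{\operatorname{Im}(e^{-i\vartheta}gMg^T)-\operatorname{Im}(\bar gMg^T)}{4\sigma\cos^2(\vartheta/2)} .$$
This form is definite if
$$\beta M\beta^T=0,\qquad \operatorname{Im}(\bar\beta M\beta^T)\ne0. \tag{3}$$

Some $2\times2$ principal submatrix of $\Phi$ is nonconstant. By supporting $\beta$ on its two coordinates, we may assume $m=2$.

Suppose first that $\det M\notin\mathbb R$. Then $J^{-1}M$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\neq0$. Choose $\beta\ne0$ with $M\beta^T=\lambda J\beta^T$. Then $\beta M\beta^T=0$ and $\bar\beta M\beta^T=\lambda\,\bar\beta J\beta^T$. The number $\bar\beta J\beta^T$ is purely imaginary. It is nonzero, because (2) gives $\operatorname{Re}(\bar\beta M\beta^T)>0$. Thus (3) holds.

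It remains to exclude that $\Delta(\sigma,\mu)=\det(Z(\mu)+Z(\sigma)^T)$ is real for all admissible $\sigma$ and $\vartheta$. In that case $\Delta(\sigma,\mu)=\Delta(\sigma,\sigma^2/\mu)$ as rational functions of $\mu$. The poles of the left side lie among the poles $\gamma_l$ of $Z$, and those of the right side among the points $\sigma^2/\gamma_l$. These sets are disjoint for all but finitely many $\sigma$, so $\Delta$ is independent of $\mu$. Being symmetric in its two arguments, it is constant.

The positive definite harmonic matrix $\Sigma(\mu)=Z(\mu)+Z(\mu)^*$, $\operatorname{Re}\mu>0$, therefore has constant determinant. The Laplacian of $\log\det\Sigma$ equals
$$-\|\Sigma^{-1/2}\Sigma_x\Sigma^{-1/2}\|_F^2-\|\Sigma^{-1/2}\Sigma_y\Sigma^{-1/2}\|_F^2,\qquad \mu=x+iy.$$
So $\Sigma$ is constant, and so is its boundary value $\Phi$. This is a contradiction. $\square$

**Proof of Theorem 3.** Take the data of Lemma 4, scaled so that $\|X_2\|_W=1$. With $C_1=[1,\dots,1]$, put
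$$A=\operatorname{diag}(A_1,A_2),\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C=\operatorname{diag}(C_1,\eta I_2).$$
This realization is minimal. Dropping the second block gives $\operatorname{opt}_r(G_\eta)\le\eta$. The matrix $P=[X,X]$ is positive definite and independent of $\eta$. All constants below are independent of $\eta$ and of the fixed point.

*Step 1: two identities.* At a fixed point, $I-VU^T=yx^T/(x^Ty)$ for real unit vectors $x,y$. Put $\xi=x^TX$ and $\phi=x^TRy$. Cramer's rule in the basis $[V,y]$ gives
$$\phi=(x^Ty)\det(sI-A_r)/\det(sI-A).$$
In particular, $\phi$ has no zero in the closed right half-plane.

Since $U^T(sI-A)(X-VX_r)=0$, the matrix $X-VX_r$ is $Ry$ times a row. Applying $x^T$ identifies this row:
$$X-VX_r=Ry\,\xi/\phi. \tag{4}$$
Now $\xi\neq0$ by controllability, so comparison with Lemma 1(a) gives $CRy=\phi\,\Theta Cy/(x^Ty)$. With $\varepsilon=|Cy|/|x^Ty|$, we obtain
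$$(CRy)^\sim(CRy)=\varepsilon^2\phi^\sim\phi. \tag{5}$$
Observability gives $\varepsilon>0$. Also $\|G_\eta-C_rX_r\|_F=\varepsilon|\xi|$ on the axis. By Lemma 2 and compactness of the unit sphere, the error is at least $c\varepsilon$ for every feedthrough, with $c>0$.

Next, $x^TV=0$ implies $[X_r,\xi]=0$. Pairing (4) with $\xi$ gives
$$Px=\frac1{2\pi i}\int_{i\mathbb R}\frac{Ry}{\phi}\,\xi\Phi\xi^\sim\,ds. \tag{6}$$
Here $Ry/\phi$ is stable and proper. The function $\xi\Phi\xi^\sim$ is $O(s^{-2})$ and has its poles in a fixed finite set off the axis. We may therefore replace the axis by a fixed closed contour $\mathcal C$ in the open right half-plane.

On $\mathcal C$ we have $|\phi|\ge c'\|\phi\|$ with $c'>0$. Indeed, the functions $\phi/\|\phi\|$ lie on the unit sphere of a finite-dimensional space, and by Hurwitz's theorem their limits have no zero in the open right half-plane.

*Step 2: a limit.* Suppose there is a sequence of values of $\eta$ and of fixed points whose errors tend to zero. Then $\varepsilon\to0$. Identity (5) gives $\|C_1R_1y_1\|\le\varepsilon\|\phi\|$, so $y_1=O(\varepsilon\|\phi\|)$. The first block of (6) then gives $(Px)_1=O(\varepsilon)$.

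Pass to a subsequence along which $x$ and $y$ converge. In the limit $y_1=0$ and $(Px)_1=0$. Since $P>0$, the limit $v$ of $x_2$ is nonzero, and $\xi\to v^T\hat X$. Let $w$ be the limit of $y_2$, a unit vector.

With $q_2=\det(sI-A_2)$, we have $R_2=(sI+\sigma e^{-\vartheta J})/q_2$. Thus
$$\phi\to\phi_0=v^TR_2w=(\alpha_1s+\alpha_0)/q_2 .$$
This limit is nonzero because $A_2$ has no real eigenvector. By Hurwitz's theorem it has no zero in the open right half-plane.

*Step 3: identifying $\phi_0$.* The second block contributes $\eta^2|y_2|^2(\sigma^2-s^2)/(q_2q_2^\sim)$ to the left side of (5). The first block has only real poles. Multiplying (5) by $q_2q_2^\sim$ and evaluating at $\mu$ gives
$$\eta^2|y_2|^2(\sigma^2-\mu^2)=\varepsilon^2\,(q_2\phi)(\mu)\,(q_2\phi)(-\mu).$$
In the limit, $(\alpha_0^2-\alpha_1^2\mu^2)/(\sigma^2-\mu^2)$ is therefore real. Since $\mu^2\notin\mathbb R$, this forces $\alpha_0=\pm\sigma\alpha_1$. The minus sign would put a zero of $\phi_0$ at $\sigma$, so $\alpha_0=\sigma\alpha_1$.

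On the other hand, $\alpha_1=v^Tw$ and $\alpha_0=\sigma(\alpha_1\cos\vartheta+(Jv)^Tw\sin\vartheta)$. Hence $(Jv)^Tw=t\alpha_1$, and
$$(Jv)^TR_2w=\alpha_1t(s-\sigma)/q_2=\psi\phi_0 .$$

Multiply the second block of (6) by $(Jv)^T$, pass to the limit on $\mathcal C$, and move the contour back to the axis. The result is
$$\langle(Jv)^T\hat X,v^T\hat X\rangle_W=\langle\psi\,v^T\hat X,v^T\hat X\rangle_W .$$
Thus $\Omega(v)=0$, contradicting Lemma 4. This proves that $\delta$ exists.

For $r=1$ we have $G_\eta=\eta X_2$. A fixed point for one $\eta$ would rescale to fixed points with arbitrarily small error, so none exists. $\square$

Theorem 3 rules out convergence to an accurate model. It does not say that nonconvergent iterates are inaccurate. In the scalar case, to which we now turn, the iteration can converge rapidly to a model that is far from optimal.

## 4. The exact local loss for scalar systems

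In this section and the next, $G$ and $W$ are scalar. Let $\mathcal R$ be the space of real, stable, strictly proper rational functions.

An *all-pass function* is $\Theta=\pm q^\sim/q$, where $q$ is a real polynomial with all zeros in the open left half-plane. Put
$$K_\Theta=\{p/q:\deg p<\deg q\}=\mathcal H_2\ominus\Theta\mathcal H_2 .$$
Every sequence of all-pass functions of degree at most $l$ has a subsequence that converges, locally uniformly in the open right half-plane, to another such function. To see this, normalize the coefficients of $q$ and cancel the imaginary zeros of the limit.

For stable proper $F$, let $S_Ff=P_+(F^\sim f)$. The map $S_W$ is familiar from weighted Hankel-norm approximation [7]. In state-space form,
$$S_F\bigl(C(sI-A)^{-1}B\bigr)=CF(-A)(sI-A)^{-1}B. \tag{7}$$
Hence $S_FS_{F'}=S_{FF'}$, and each $S_F$ maps $K_\Theta$ into itself. The operator $S_\Theta$ is a contraction on $\mathcal H_2$ with kernel $K_\Theta$, and $S_\Theta(\Theta f)=f$.

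The function $G-\Theta S_\Theta G$ is the element of $K_\Theta$ that interpolates $G$ at the zeros of $\Theta$. Define the best error of such *mirror interpolants* by
$$\operatorname{mir}_r(G)=\inf\{\|\Theta S_\Theta G-D\|_W:\ \deg\Theta\le r,\ D\in\mathbb R\}.$$
Lemma 1(a) gives
$$\operatorname{opt}_r(G)\le\operatorname{mir}_r(G)\le\operatorname{nowi}_{r'}(G)\qquad(r'\le r). \tag{8}$$
At a fixed point the entries of $X_r$ span $K_\Theta$, so Lemma 1(b) says that $S_\Theta G$ is $W$-orthogonal to $K_\Theta$.

Lemma 1(a) makes no use of the right subspace. Lower bounds on $\operatorname{mir}_r$ therefore survive any change of that subspace. In particular, they apply to stable fixed points of the iteration in [14] when only an input weight is present.

### 4.1. Systems close to order $r$

Let $H\in\mathcal R$ have order exactly $r\ge1$. Let $\Theta$ be the all-pass function with the same poles and $\Theta(\infty)=1$.

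**Lemma 5.** *Suppose $G_l\to H$ in $\mathcal H_2$, the all-pass functions $\Psi_l$ have bounded degree, and $\|\Psi_lS_{\Psi_l}G_l-D_l\|_W\to0$. Then $r$ of the zeros of $\Psi_l$ converge to the zeros of $\Theta$, counted with multiplicity.*

**Proof.** We may replace $G_l$ by $H$, because $S_{\Psi_l}$ is a contraction. Lemma 2, applied in the finite-dimensional space $K_\Theta$, gives $S_{\Psi_l}H\to0$. By (7), every subsequential limit $\Psi$ satisfies $H\in K_\Psi$, so $\Theta$ divides $\Psi$. Hurwitz's theorem finishes the proof. $\square$

Let $\mathcal D=\mathbb R$ if $W(\infty)=0$, and $\mathcal D=\{0\}$ otherwise.

**Proposition 6.** *Let $N\in\mathcal R$ and $G_\eta=H+\eta N$. The following hold as $\eta\downarrow0$.*

*(a) NOWI has a locally attracting fixed point of order $r$, with contraction rate $O(\eta)$. Its error without feedthrough is $\eta\operatorname{dist}_W(S_\Theta N,K_\Theta)+o(\eta)$.*

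*(b) $\liminf\operatorname{mir}_r(G_\eta)/\eta\ge\operatorname{dist}_W(\Theta S_\Theta N,\Theta K_\Theta+\mathcal D)$.*

*(c) $\limsup\operatorname{opt}_r(G_\eta)/\eta\le\operatorname{dist}_W(N,K_{\Theta^2})$. If $W(\infty)\ne0$, the limit exists and equality holds.*

**Proof.** (a) For a minimal scalar model, the two subspaces depend only on its monic denominator $q$. We get matrices $V(q)$ and $Y(q)$ spanning them by pairing $X$ (with weight) and $(CR)^T$ (without weight) with $1/q,\dots,s^{r-1}/q$. The next denominator is the characteristic polynomial of $(Y^TV)^{-1}Y^TAV$.

Realize $G_\eta$ block diagonally, with $\eta$ in the output matrix. At $\eta=0$ the second block of $Y$ vanishes. At the denominator $q_H$ of $H$, the first blocks of $V$ and $Y$ are invertible, since they pair two bases of $K_\Theta$. So the step is smooth in $(q,\eta)$ near $(q_H,0)$, and it is identically $q_H$ when $\eta=0$.

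For small $\eta$ it is therefore a contraction of rate $O(\eta)$ on a fixed ball, with fixed point $q_H+O(\eta)$. The projected model is close to a minimal realization of $H$, so it is minimal and is a fixed point of NOWI.

Let $\Theta_\eta$ be its all-pass function. Then
$$\eta^{-1}S_{\Theta_\eta}G_\eta=\eta^{-1}S_{\Theta_\eta}H+S_{\Theta_\eta}N$$
is $W$-orthogonal to $K_{\Theta_\eta}$, and the first term on the right is bounded in $K_\Theta$. The sum thus converges to the component of $S_\Theta N$ that is $W$-orthogonal to $K_\Theta$.

(b) Choosing $\Theta$ shows that $\operatorname{mir}_r(G_\eta)=O(\eta)$. Take $\Psi_\eta$ and $D_\eta$ that attain the infimum up to $\eta^2$, with $\Psi_\eta(\infty)=1$. Lemma 5 gives $\Psi_\eta\to\Theta$ coefficientwise. Since $S_{\Psi_\eta}H\in K_\Theta$, their error is at least
$$\eta\operatorname{dist}_W(\Psi_\eta S_{\Psi_\eta}N,\Psi_\eta K_\Theta+\mathcal D).$$
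This subspace has a basis converging to a basis of $\Theta K_\Theta+\mathcal D$, which proves (b).

(c) Near $H$, the map $(p,q)\mapsto p/q$, with $q$ monic of degree $r$ and $\deg p<r$, is a smooth immersion. Its tangent space at $H$ is $K_{\Theta^2}$. This gives the upper bound.

If $W(\infty)\ne0$, near-minimizers $p_\eta/q_\eta$ are strictly proper. They converge to $H$ in $\|\cdot\|_W$, and so pointwise in the right half-plane away from the zeros of $W$. Every limit $(p,q)$ of their normalized coefficient vectors satisfies $p=Hq$. Since $H$ has order exactly $r$, the coefficients with $q_\eta$ monic converge to those of $H$. The immersion property makes the difference $O(\eta)$, and linearization gives the lower bound. $\square$

For the rest of this section, assume that $W$ is biproper and $\Phi$ is nonconstant. Proposition 6 and (8) give
$$\kappa(\Theta):=\sup_{N\in\mathcal R\setminus K_{\Theta^2}}\ \lim_{\eta\downarrow0}\frac{\operatorname{nowi}_r(H+\eta N)}{\operatorname{opt}_r(H+\eta N)}
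=\sup_N\frac{\operatorname{dist}_W(S_\Theta N,K_\Theta)}{\operatorname{dist}_W(N,K_{\Theta^2})}. \tag{9}$$
We call $\kappa(\Theta)$ the *local loss*.

### 4.2. An eigenvalue problem for the local loss

Only $\Phi$ matters, so we may replace $W$ by its outer factor $a/d$. Here $a$ and $d$ are coprime of degree $\nu\le n_w$, and $a$ has no zero in the open right half-plane. We define two quadratic forms on
$$\mathcal Z=\{p/a^\sim:\deg p<\nu\}.$$

For $f\in\mathcal R$, put $z(f)=P_-(W^\sim f)/W^\sim\in\mathcal Z$. The kernel of this map is $(d^\sim/d)\mathcal R$, so it maps $K_{d^\sim/d}$ bijectively onto $\mathcal Z$. Therefore
$$\Pi(z)=\min\{\|f\|^2:\ z(f)=z\}$$
is positive definite. It depends only on the weight.

For $z\in\mathcal Z$, partial fractions give a unique decomposition
$$\Theta z=T_\Theta z+\chi,\qquad T_\Theta z\in\mathcal Z,\quad\chi\in K_\Theta .$$
Put $\Gamma_\Theta(z)=\|\chi\|^2$. The orthogonal decomposition $K_{\Theta\Psi}=K_\Theta\oplus\Theta K_\Psi$ gives
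$$\Gamma_{\Theta\Psi}(z)=\Gamma_\Psi(z)+\Gamma_\Theta(T_\Psi z). \tag{10}$$

We extend both forms to Hermitian forms on the complexification of $\mathcal Z$. Formula (10) then holds for complex Blaschke products as well. For $z=1/(s-\zeta)$ we have $\chi=(\Theta(s)-\Theta(\zeta))/(s-\zeta)$. The inner product of two such functions is the Pick kernel
$$\mathcal K_\Theta(\zeta,\zeta')=\frac{1-\Theta(\zeta)\overline{\Theta(\zeta')}}{\zeta+\overline{\zeta'}}. \tag{11}$$
In the open right half-plane this follows from the orthogonality of stable and antistable parts, and elsewhere by analytic continuation. For imaginary $\zeta$, the diagonal value is $|\Theta'(\zeta)|$.

The functions $l!/(s-\zeta)^{l+1}$, with $\zeta$ a zero of $a^\sim$ and $l$ less than its multiplicity, form a basis of $\mathcal Z$. In this basis $\Gamma_\Theta$ has the entries $\partial_\zeta^l\partial_{\overline{\zeta'}}^{l'}\mathcal K_\Theta$. At imaginary zeros these forms are half-plane versions of the local Dirichlet integrals that arise in de Branges–Rovnyak spaces [9, 10]. Identity (12) below is of the type used in that theory.

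**Theorem 7.** *For a scalar biproper weight with nonconstant $\Phi$,*
$$\kappa(\Theta)^2=\max_{0\ne z\in\mathcal Z}\frac{\Pi(z)+\Gamma_{\Theta^2}(z)}{\Pi(z)+\Gamma_\Theta(z)} .$$

**Proof.** For $u\in\mathcal R$, let $\|u\|_\Theta=\min\{\|f\|_W:S_\Theta f=u\}$. With $u=S_{\Theta^2}N$, formula (9) reads $\kappa=\sup_u\|u\|_\Theta/\|u\|_{\Theta^2}$. We compute the dual norms.

By (7), $S_W$ is a bijection of $\mathcal R$. Put $\|g\|_*=\|S_W^{-1}g\|$. We have $\langle f,g\rangle=\langle Wf,S_W^{-1}g\rangle$, and $W\mathcal R$ is dense in $\mathcal H_2$ because $W$ is outer. Hence
$$\|\Theta g\|_*=\sup_f\frac{\langle f,\Theta g\rangle}{\|f\|_W}=\sup_u\frac{\langle u,g\rangle}{\|u\|_\Theta}.$$

Conversely, let $f$ attain $\|u\|_\Theta$. It is $W$-orthogonal to $K_\Theta$, so $S_W(Wf)=\Theta g$ for some $g\in\mathcal R$. Then $\langle u,g\rangle=\|f\|_W^2$ and $\|\Theta g\|_*=\|f\|_W$. Thus $\|u\|_\Theta=\sup_g\langle u,g\rangle/\|\Theta g\|_*$. Both formulas also hold for $\Theta^2$, so
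$$\kappa=\sup_g\|\Theta^2g\|_*/\|\Theta g\|_* .$$

Now let $g=S_Wf$ and $z=z(f)$, so that $g=W^\sim(f-z)$. Then
$$\Theta g=W^\sim(\Theta f-\chi)-W^\sim T_\Theta z .$$
The last term is antistable, so $\Theta g=S_W(\Theta f-\chi)$. Since $\Theta f\perp\chi$,
$$\|\Theta g\|_*^2=\|f\|^2+\Gamma_\Theta(z). \tag{12}$$
By (10), $\Gamma_{\Theta^2}\ge\Gamma_\Theta$. For fixed $z$, the quotient is therefore largest when $\|f\|^2=\Pi(z)$. The forms are real, so complexification does not change the maximum. $\square$

**Corollary 8.** *Let $W$ be as in Theorem 7.*

*(a) If $W$ has no multiple imaginary zero, then $\kappa(\Theta)$ is bounded by a constant that depends only on $W$.*

*(b) If $W$ has a multiple imaginary zero, then $\sup_{\deg\Theta=r}\kappa(\Theta)=\infty$ for every $r\ge2$.*

*(c) If $W=(s+\alpha)/(s+\gamma)$ with distinct $\alpha,\gamma>0$, then for every $r\geq1$,*
$$\max_{\deg\Theta=r}\kappa(\Theta)=\frac{\sqrt{2(\alpha+\gamma)}}{\sqrt\alpha+\sqrt\gamma}.$$

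**Proof.** (a) Write $z=z_0+\sum_lc_l/(s-\zeta_l)$, where the $\zeta_l$ are imaginary and $z_0$ has its poles in the open right half-plane. We have $\Gamma_\Theta(z_0)\le\|z_0\|^2$, and $|\mathcal K_\Theta(\zeta_j,\zeta_l)|\le2/|\zeta_j-\zeta_l|$ for $j\ne l$. Thus $\Pi+\Gamma_\Theta$ is comparable to $\Pi+\sum_l|c_l|^2|\Theta'(\zeta_l)|$, with constants that depend only on $W$. Squaring $\Theta$ doubles the sum.

(b) Let $\zeta$ be the multiple zero, and put
$$b=\frac{s-\zeta-\varepsilon}{s-\zeta+\varepsilon},\qquad z=\frac{s-\zeta+\varepsilon}{(s-\zeta)^2}.$$
Take a real $\Theta=b\Theta_0$ of degree $r$ such that the poles of $\Theta_0$ stay away from $\zeta$ as $\varepsilon\downarrow0$. Since $bz\in\mathcal Z$, we have $\Gamma_b(z)=0$. By (10) and (11), $\Pi(z)+\Gamma_\Theta(z)$ stays bounded. But $b^2z$ has residue $4$ at $\zeta-\varepsilon$, so $\Gamma_{\Theta^2}(z)\ge\Gamma_{b^2}(z)=8/\varepsilon$.

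(c) For $z=1/(s-\alpha)$ we find $\Pi=2\gamma/(\gamma-\alpha)^2$ and $\Gamma_\Theta=(1-y)/(2\alpha)$, where $y=\Theta(\alpha)^2$ ranges over $[0,1)$. Hence
$$\kappa^2=\frac{1-\rho^2y^2}{1-\rho^2y},\qquad \rho=\frac{\alpha-\gamma}{\alpha+\gamma}.$$
The maximum is $2/(1+\sqrt{1-\rho^2})$, attained at $y=1/(1+\sqrt{1-\rho^2})$. $\square$

### 4.3. Large reduction order

**Theorem 9.** *Let $W$ be as in Theorem 7, and let $k\ge0$ be the largest multiplicity of an imaginary zero of $W$. Let $\Theta_r$ have degree $r$, with all poles in a fixed compact subset of the open left half-plane. Then $\kappa(\Theta_r)^2\to\Lambda_k$, where $\Lambda_k$ is defined in (1).*

**Proof.** Let $\zeta$ be an imaginary zero of $a^\sim$, and let $\lambda_1,\dots,\lambda_r$ be the poles of $\Theta_r$. The number
$$\tau_\zeta=-\frac{\Theta_r'(\zeta)}{\Theta_r(\zeta)}=\sum_{l=1}^r\frac{2|\operatorname{Re}\lambda_l|}{|\zeta-\lambda_l|^2}$$
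is comparable to $r$, and $(\log\Theta_r)''=O(r)$ near $\zeta$. Thus $\Theta_r(\zeta+u/\tau_\zeta)/\Theta_r(\zeta)\to e^{-u}$ locally uniformly. For $j=1,2$, formula (11) gives
$$\tau_\zeta^{-1}\mathcal K_{\Theta_r^j}(\zeta+u/\tau_\zeta,\zeta+v/\tau_\zeta)\to\int_0^je^{-t(u+\bar v)}\,dt,$$
uniformly for $|u|=1$ and $|v|=2$.

At each imaginary zero, multiply the basis vector $l!/(s-\zeta)^{l+1}$ by $\tau_\zeta^{-l-1/2}$. Leave the other basis vectors unchanged. By Cauchy's formula, the block of $\Gamma_{\Theta_r^j}$ belonging to $\zeta$ tends to $\bigl[\int_0^j(-t)^{l+l'}dt\bigr]$.

Entries that couple an imaginary zero to a different zero are $O(r^{-1/2})$. This follows from Cauchy's estimate on circles of radius $1/\tau_\zeta$ about imaginary zeros, and of small fixed radius about the others, since (11) is bounded there. Entries of $\Pi$ that involve an imaginary zero also tend to $0$.

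Finally, $\Theta_r\to0$ locally uniformly in the open right half-plane. So the block of $\Pi+\Gamma_{\Theta_r^j}$ belonging to the remaining zeros has the same positive definite limit for $j=1$ and $j=2$.

Both forms in Theorem 7 thus converge to positive definite block diagonal forms. Their largest generalized eigenvalue is $\Lambda_k$. $\square$

Taking $p=t^{k-1}$ in (1) shows that $\Lambda_k\ge2^{2k-1}$ for $k\ge1$. The limiting loss therefore grows exponentially with the steepness of the filter.

## 5. Global lower bounds for weights with a stop band

In [2], exact weighted interpolation at prescribed points is obtained by adding up to $n_w$ directions to the projection space, provided the result is stable. The same number governs the error of mirror interpolants.

**Theorem 10.** *Let $W$ be scalar and $r\ge1$.*

*(a) $\operatorname{mir}_{r+n_w}(G)\le\operatorname{opt}_r(G)$ for every $G\in\mathcal R$.*

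*(b) Suppose $W$ has a zero of multiplicity $k\ge2$ at the origin. For every $c>0$ there is $G\in\mathcal R$ with $\operatorname{mir}_{r+k-2}(G)>c\operatorname{opt}_r(G)$.*

*(c) Suppose $W=s^k/d(s)$ with $d$ stable of degree $k\ge1$. For every $c<\sqrt2$ there is $G\in\mathcal R$ with $\operatorname{mir}_{r+k-1}(G)>c\operatorname{opt}_r(G)$.*

For the weights in (c), exactly $k=n_w$ extra states are thus needed to match the optimum on all systems. By (8), both lower bounds apply to NOWI.

They rest on the following lemma. Let $W$ have a zero of multiplicity $k$ at the origin, and let $0\le j<k$. Put
$$L_j=\operatorname{span}\{s^{-1},\dots,s^{-j}\},\qquad \mathcal A_j(\Theta)=s^{-j-1}+L_j+K_\Theta .$$

**Lemma 11.** *Let $H$ and $\Theta$ be as in Section 4.1. Let $N_0\in s^{-j-1}+L_j$ and $G=H+\eta N_0(s+\varepsilon)$. Then*
$$\limsup_{\varepsilon\downarrow0}\limsup_{\eta\downarrow0}\frac{\operatorname{opt}_r(G)}\eta\le\operatorname{dist}_W(N_0,K_{\Theta^2}),$$
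$$\liminf_{\varepsilon\downarrow0}\liminf_{\eta\downarrow0}\frac{\operatorname{mir}_{r+j}(G)}\eta\ge\inf_{h\in\mathcal A_j(\Theta)}\operatorname{osc}(h).$$
*If $W(\infty)\ne0$, then $\operatorname{osc}(h)$ may be replaced by $\|h\|_W$.*

**Proof.** For $1\le l\le k$, dominated convergence gives $(s+\varepsilon)^{-l}\to s^{-l}$ in $\|\cdot\|_W$. The first claim follows from Proposition 6(c).

Suppose the second left side is finite. Choose a sequence of tuples $(\varepsilon,\eta,\Psi,D)$ that realizes it, with $\deg\Psi\le r+j$, $\varepsilon,\eta\to0$, and $G\to H$ in $\mathcal H_2$. By (7),
$$\eta^{-1}S_\Psi G=\chi+\sum_{l=1}^{j+1}e_l(s+\varepsilon)^{-l},\qquad\chi\in K_\Theta .$$
By Lemma 2, these functions have bounded $\operatorname{osc}$. Their coefficients $(\chi,e)$ are then bounded too. Otherwise a normalized subsequence would converge to a nonzero element of $K_\Theta+L_{j+1}$ with zero $\operatorname{osc}$. Along a subsequence, the functions therefore converge to some $h\in K_\Theta+L_{j+1}$, both in $\|\cdot\|_W$ and uniformly on $i[1,2]$. It remains to show that $e_{j+1}\to\pm1$.

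The sum over $l$ is the principal part of $\Psi(-s)N_0(s+\varepsilon)$ at $-\varepsilon$. Hence $e_{j+1}=\Psi(\varepsilon)$, and $e$ arises from $\Psi(\varepsilon),\dots,\Psi^{(j)}(\varepsilon)$ through a fixed invertible triangular matrix. These derivatives are consequently bounded.

Along a further subsequence, $\Psi(\varepsilon s)$ converges to an all-pass function $\Psi_\infty$. By Lemma 5, $r$ of the zeros of $\Psi(\varepsilon s)$ escape to infinity, so $\deg\Psi_\infty\le j$. The derivatives of $\Psi_\infty$ of orders $1,\dots,j$ vanish at $s=1$, since they are limits of $\varepsilon^l\Psi^{(l)}(\varepsilon)$. A nonconstant rational function of degree at most $j$ cannot take a value with multiplicity $j+1$. So $\Psi_\infty=\pm1$, and $\pm h\in\mathcal A_j(\Theta)$.

Lemma 2 now gives the second claim. If $W(\infty)\ne0$, then $D=0$, and the scaled errors converge to $\|h\|_W$. $\square$

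**Proof of Theorem 10.** (a) We use the sphere of Blaschke products of Fisher and Micchelli [3]. By Pick's theorem [4, Chapter I], nonzero data at $n_w+1$ distinct points of the right half-plane have a unique bounded analytic interpolant of least supremum norm. It is a positive multiple of a Blaschke product of degree at most $n_w$.

Take positive real points and real data $y$ on the unit sphere of $\mathbb R^{n_w+1}$, and call the Blaschke product $\Psi_y$. Uniqueness makes $\Psi_y$ real and odd in $y$. The least norm is itself a norm on the data, so uniqueness and normal families make $y\mapsto\Psi_y$ continuous for locally uniform convergence.

Let $H+D$ be any competitor with finite error, where $H\in K_\Theta$ and $\deg\Theta\le r$. Put $h_y=S_{\Theta\Psi_y}G=S_{\Theta\Psi_y}(G-H)$. The map $y\mapsto P_-(W^\sim h_y)$ is odd and continuous, with values in a real space of dimension $n_w$. By the Borsuk–Ulam theorem it vanishes at some $y$. For this $y$,
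$$\|h_y\|_W=\|S_Wh_y\|\le\|S_W(G-H)\|=\|P_+W^\sim(G-H-D)\|\le\|G-H-D\|_W .$$
Here we used that $W^\sim D$ is antistable and strictly proper.

(b) Let $0\le j\le k-2$. Give $H$ the denominator $q=(s+\sigma)q_0$, where $q_0$ is fixed and $0<\sigma\le1$. Let $N_0$ be the principal part at $0$ of
$$F=\frac{\sigma^2}{s^{j+1}(s+\sigma)^2}.$$
Then $F-N_0\in K_{\Theta^2}$. Since $|W(i\omega)|\le c_1|\omega|^{j+2}$ for all $\omega$,
$$\operatorname{dist}_W(N_0,K_{\Theta^2})\le\|F\|_W\le c_1\sigma^{3/2}/2 .$$

Every $h\in\mathcal A_j(\Theta)$ has the form $p/(s^{j+1}q)$, with $\deg p\le r+j$ and $p(0)=\sigma q_0(0)$. Apply Lemma 2 on the compact set of normalized numerators and $\sigma\in[0,1]$. It gives $\operatorname{osc}(h)\ge c_2|p(0)|$ with $c_2>0$. By Lemma 11,
$$\liminf_{\varepsilon\downarrow0}\liminf_{\eta\downarrow0}\frac{\operatorname{mir}_{r+j}(G)}{\operatorname{opt}_r(G)}\ge c_3\,\sigma^{-1/2}, \tag{13}$$
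where $c_3>0$ depends only on $W$, $j$ and $q_0$. Take $j=k-2$ and $\sigma$ small.

(c) Let $j=k-1$ and $\Theta_d=d^\sim/d$. The set $W\mathcal A_j(\Theta)$ consists of the functions in $K_{\Theta_d\Theta}$ with value $1/d(0)$ at the origin. Evaluation at $0$ has squared norm $|\Psi'(0)|$ on $K_\Psi$. Therefore
$$\min_{h\in\mathcal A_j(\Theta)}\|h\|_W^2=\frac{d(0)^{-2}}{|\Theta_d'(0)|+|\Theta'(0)|}.$$
The same formula holds for $\Theta^2$. Let $N_0$ be the principal part at $0$ of the minimizer for $\Theta^2$. By Lemma 11, the squared error ratio has lower limit at least
$$\frac{|\Theta_d'(0)|+2|\Theta'(0)|}{|\Theta_d'(0)|+|\Theta'(0)|}.$$
This tends to $2$ as a real pole of $H$ tends to $0$. $\square$

Both $\operatorname{opt}_r$ and $\operatorname{mir}_r$ are Lipschitz on $\mathcal H_2$, with constant $\|W\|_{\mathcal H_\infty}$. The strict inequalities in Theorem 10 thus persist under small perturbations of any order. This also lets us combine examples for different $r$ into one system with real poles and positive residues.

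**Theorem 12.** *Let $W$ be scalar, with $W(\infty)=0$ or $W(0)=W'(0)=0$. Let $M_1,M_2,\dots$ be any positive numbers. There are $w_l>0$ and distinct $\tau_l>0$ such that*
$$G^{(n)}(s)=\sum_{l=1}^n\frac{w_l}{s+\tau_l}$$
*converges in $\mathcal H_2$ as $n\to\infty$, and*
$$\operatorname{mir}_r(G^{(n)})>M_r\operatorname{opt}_r(G^{(n)})\qquad\text{for all }1\le r<n\le\infty. \tag{14}$$
*For finite $n$, NOWI has a locally attracting stable fixed point of each order $r<n$.*

**Proof.** Given $H=G^{(r)}$, we first choose the next pole so that (14) holds for $n=r+1$ and all sufficiently small $w_{r+1}$.

Suppose $W(\infty)=0$, and let $N=\tau/(s+\tau)$. As $\tau\to\infty$, both $N$ and $S_\Theta N=\Theta(\tau)N$ tend to $1$ in $\|\cdot\|_W$. The competitor $H+\eta$ gives
$$\operatorname{opt}_r(H+\eta N)\le\eta\|N-1\|_W .$$
The bound in Proposition 6(b) tends to $\operatorname{dist}_W(\Theta,\Theta K_\Theta+\mathbb R)$. This distance is positive: for $\chi\in K_\Theta$, the function $\Theta(1-\chi)$ vanishes at the zeros of $\Theta$ and equals $1$ at infinity, so it is not constant. Any sufficiently large $\tau_{r+1}=\tau$ will do.

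Suppose instead that $W(0)=W'(0)=0$. Use (13) with $j=0$, $N_0=1/s$, $\sigma=\tau_r$ and $\varepsilon=\tau_{r+1}$. The constant $c_3$ at order $r$ depends only on $W$ and $\tau_1,\dots,\tau_{r-1}$. When $\tau_r$ is chosen, we can therefore also require $c_3\tau_r^{-1/2}>M_r$. Any sufficiently small $\tau_{r+1}$ then works.

In both cases, the inequality at order $r$ holds on a closed $\mathcal H_2$ ball about $G^{(r+1)}$. Choose the later residues so small that the series converges and all later partial sums stay in every ball chosen so far. This proves (14).

Proposition 6(a) provides an attracting fixed point of order $r$ for $G^{(r+1)}$, at which the Jacobian of the step has norm less than $1$. The step depends smoothly on each later residue. By the implicit function theorem, the fixed point persists and remains attracting if those residues are small enough. $\square$

## 6. Examples

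*A system with no fixed point.* Take
$$A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad B=C=I_2,\qquad W=\frac1{s+1}I_2,\qquad r=1.$$
Here $\Phi=(Z+Z^\sim)I_2$ with $Z=1/(2s+2)$. At a shift $\sigma>0$ with directions $b$ and $c$, the subspaces are spanned by
$$V=\bigl(Z(-A)+Z(\sigma)I\bigr)(\sigma I-A)^{-1}b,\qquad U=(\sigma I-A)^{-T}c.$$
A fixed point needs $b\parallel U$ and $c\parallel V$. The matrix $(\sigma I-A)^{-1}(\sigma I-A)^{-T}$ is a multiple of the identity, so $c$ would be a real eigenvector of $(I-A)^{-1}$. There is none.

*A first-order high-pass weight.* For $W=s/(s+1)$ and $z=1/s$, we have $\Pi=2$ and $\Gamma_\Theta=|\Theta'(0)|$. If the poles are $\lambda_1,\dots,\lambda_r$, Theorem 7 gives
$$\kappa^2=\frac{1+2S}{1+S},\qquad S=-\sum_{l=1}^r\frac1{\lambda_l}.$$
Adding a real pole or a conjugate pair always increases the local loss.

*Steeper filters.* Let $T$ be the matrix of $p(t)\mapsto p(t+1)$ in the orthonormal Legendre basis of the polynomials of degree less than $k$ on $[0,1]$. Then $\Lambda_k=1+\|T\|_2^2$. Reflection about $t=1/2$ shows that the singular values of $T$ are closed under taking reciprocals. Direct calculation gives $\|T\|_F^2=14$ for $k=2$ and $\|T\|_F^2=255$ for $k=3$. This determines the limits in Theorem 9:

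| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\Lambda_k$ | $1$ | $2$ | $8+4\sqrt3$ | $128+48\sqrt7$ |
| limiting loss $\sqrt{\Lambda_k}$ | $1$ | $1.41$ | $3.86$ | $15.97$ |

## 7. Conclusions

With two or more inputs and a weight of full row rank, the real stable fixed points of NOWI have no approximation guarantee at any order unless the spectral density is constant. For scalar biproper weights, Theorem 7 gives the exact loss under small perturbations. For poles in a compact set, this loss disappears at large order precisely when the weight has no imaginary zeros.

The scalar lower bounds come from the unweighted left subspace, so a method that avoids them must give up unweighted interpolation at its mirrored poles. They do not apply, for example, to the noniterative input-weighted method of [13].

Two questions remain open. We do not know whether $\operatorname{nowi}_r/\operatorname{opt}_r$ is bounded over all scalar systems for the weights of Corollary 8(a), where we proved only a local bound. We also do not know whether NOWI itself always has a fixed point as accurate as the mirror interpolant of Theorem 10(a).
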